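# Dense Comparison Graphs in Small Memory: the Pass–Space Trade-off for Testing Bipartiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collision-based tester draws samples and compares some pairs of them. With room for $S$ samples, it can compare each new sample with only $S$ others. Implemented this way, the Goldreich–Ron bipartiteness tester needs about $n/S$ queries, or $n/S^2$ passes over a stream of edges. With polylogarithmic memory it is no longer sublinear.

We show that this loss can be avoided. Bipartiteness of bounded-degree graphs can be tested with $\tilde O(\sqrt n)$ queries and $O(\log^3 n)$ bits of memory. For arbitrary graphs given as a stream, $p$ passes and $\tilde O(\sqrt n/p)$ bits suffice, for every $p$ between $\mathrm{polylog}(n)$ and $\sqrt n$. This matches a lower bound of Fei, Minzer and Wang over the whole range; it was previously matched only for polylogarithmic $p$. Both results extend to satisfiability of unique games, and neither assumes expansion. The algorithms use a random oracle, which can be removed non-uniformly.

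Our main tool is a variant of Wilson's cycle-popping algorithm that runs in polylogarithmic memory. It couples the random walks from all vertices so that they coalesce at the birthday rate, even when the graph contains traps of every size.

## 1 Introduction

Collision-based testers arose in the study of graphs. Goldreich and Ron tested bipartiteness [GR99] and expansion [GR00] by running about $\sqrt n$ short random walks from one vertex and looking for walks that end together. The same idea became the standard test for uniformity of a distribution. These testers read little of their input, but they store all of their samples. We ask whether that storage is necessary.

**Collisions and memory.** Meir [Mei21] describes a collision-based tester by its *comparison graph*, whose vertices are the samples and whose edges are the compared pairs. He shows that a processor that stores $S$ samples from a stream can evaluate only graphs with at most $S$ edges per vertex. About $n$ comparisons are needed, so this suggests a cost of $n/S$ samples. For streams of independent samples, the loss is real [DGKR19, LL25].

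**Replaying samples.** A graph tester generates its own samples, so it can regenerate a sample from its seed. This makes Pollard's rho method available: derive each seed by hashing the previous value. The first collision then makes the sequence periodic, and periodicity can be detected with two pointers.

**Traps.** The rho method finds the *first* collision. A bipartiteness tester needs a collision between walks of *opposite parity*, and these can be a tiny minority.

For intuition, take an expander that is far from bipartite. Attach $n^{0.98}$ bipartite expanders of size $n^{0.01}$ at random vertices, each by one edge. A short walk falls into the trap nearest its source with probability roughly $n^{-0.02}$. The rho sequence therefore closes on a useless collision long before it reaches length $\sqrt n$. A general graph can have traps of all sizes, nested in one another, and we cannot afford to list them. Overcoming them is the main work of this paper.

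### 1.1 Examples of comparison graphs

Our tester is easiest to describe through four ways of comparing walks.

**A perfect matching.** Compare two walks, discard them, and repeat. This needs almost no memory. It is efficient when useful collisions have probability about $n^{-1/2}$ or more.

**Disjoint cliques.** Compare all pairs within batches of $S$ walks, as Meir does for streams. This takes about $n/S^2$ batches in the worst case.

**An implicit clique.** Parallel collision search [vOW99] evaluates a clique on many more than $S$ samples with $O(S)$ pointers. It stops after at most $S$ repeated values. If a $\mu$ fraction of the samples fall into traps, it may reach only $S/\mu$ samples.

**An implicit clique on coalesced walks.** Making the walks $\ell$ times longer reduces the harmful fraction to about $1/\ell$. Each sample now costs $\ell$, so this alone gains nothing. We therefore also apply a map $\Phi$ that moves a vertex along a further walk of cost about $\ell$. The map sends a noticeable fraction of the vertices into a set of size about $n/\ell^2$. Now $\sqrt n/\ell$ samples suffice, and the search can reach $S\ell$ samples. These quantities agree when $\ell^2=\sqrt n/S$.

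We show that such a map $\Phi$ can be computed in small memory whenever the perfect matching is inefficient.

### 1.2 Models and Results

Our main result is a structural theorem about Markov chains whose steps carry permutations (Theorem 4). For constant $\epsilon$, it gives the following bounds for bipartiteness.

| Model | Disjoint cliques | This paper | Lower bound |
|---|---|---|---|
| Queries, with polylogarithmic memory | $\tilde O(n)$ | $\tilde O(\sqrt n)$ | $\Omega(\sqrt n)$ [GR02] |
| Memory, with $p$ passes | $\tilde O(\sqrt{n/p})$ | $\tilde O(\sqrt n/p)$ | $\Omega(\sqrt n/p)$ [FMW26] |

**Memory-constrained testers.** In Section 3.2 we show that polylogarithmic memory suffices for the optimal query complexity, up to polylogarithmic factors.

**Multi-pass streaming.** In Section 3.3 we determine the pass–space trade-off for distinguishing Max-Cut value $1$ from value $1-\epsilon$, again up to polylogarithmic factors.

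Both testers have one-sided error. They apply to unique games, with polynomial dependence on $1/\epsilon$ and on the alphabet size.

### 1.3 Related Work

The tester of [GR99] was extended to general graphs in [KKR04]. Fei and Rubinfeld [FR26] recently obtained $O(\log n)$ passes with $O(\sqrt n\log n)$ bits. Yoshida [Yos26] gave tolerant testers for bipartiteness and unique games. We know of no earlier bound for memory well below $\sqrt n$ that improves on batching. For the related task of clustering well-clusterable graphs, Shen, Zhu, Peng and Huang [SZPH26] give oracles whose product of space and time is roughly $n$.

Collision search in small memory is due to Pollard [Pol75] and to van Oorschot and Wiener [vOW99]. Beame, Clifford and Machmouchi [BCM13] used it for element distinctness, in the same random-oracle model as ours. Lemma 3 is a version of their technique, and we claim no novelty for it. The cost of useless collisions also appears in the list-disjointness algorithm of [BGNV17]. Ambainis, Childs and Liu [ACL11] combined the Goldreich–Ron testers with a quantum collision finder.

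Our map $\Phi$ builds on cycle popping [Wil96, PW98], and its checkpoints resemble Gosper's cycle detector [BGS72]. The new ingredients are the rule that replaces a popped cycle by longer walks, its simulation in small memory, and the proof of coalescence without expansion.

## 2 Preliminaries

A *unique game* over $[k]$ is a multigraph on $[n]$ in which every arc $e=(u,v)$ carries a permutation $\sigma_e$ of $[k]$. Each edge gives two opposite arcs, which carry inverse permutations. A labeling $\chi$ satisfies $e$ if $\sigma_e(\chi(u))=\chi(v)$. The game is *$\epsilon$-far* if every labeling violates at least an $\epsilon$ fraction of the arcs. Bipartiteness is the case in which $k=2$ and every edge swaps the labels.

**Definition 1 (Labeled chain).** Let $n,k\ge2$. A labeled chain has a set $V$ of at most $2n$ states and a distribution $\pi$ with $0<\pi(v)\le 1/n$. A random *step* from $x$ returns a state $y$ and a permutation $g$ of $[k]$. Write $K(x,y)$ for the probability of moving to $y$. We require that:

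1. For $x\sim\pi$, the triples $(x,y,g)$ and $(y,x,g^{-1})$ have the same law.
2. The operator $K$ is positive semidefinite on $L^2(\pi)$.

The permutation of a walk is the composition of the permutations of its steps. The *mass* of a set of pairs is the sum of $\pi(x)K(x,y)$ over it.

**Definition 2 (Consistency and ambiguity).** A chain is *consistent* if some $\chi:V\to[k]$ satisfies $g(\chi(x))=\chi(y)$ for every possible step. A pair $(x,y)$ with $K(x,y)>0$ is *ambiguous* if
$$\Pr[g(\xi)=\xi'\mid \text{the step goes from } x\text{ to }y]\le 3/4\qquad\text{for all }\xi,\xi'\in[k].$$
This relation is symmetric. The *ambiguity* of the chain is the mass of its ambiguous pairs.

Two walks from $s$ *refute* a label $\xi$ if they end at the same state and their permutations disagree on $\xi$. Our tester rejects only after refuting all labels at one source $s$. It therefore never rejects a consistent chain.

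### 2.1 Models of Computation

**The query model.** The graph has maximum degree $d$. A query returns the $i$th neighbor of a vertex, if it exists, with the permutation on that arc. Here $\epsilon$-far means that every labeling violates at least $\epsilon dn$ arcs.

**The streaming model.** The input is a sequence of $\mathrm{poly}(n)$ edges in an arbitrary order, which is the same in every pass. There is no degree bound.

**Randomness.** Algorithms have a *random oracle*, that is, a read-only table of independent random values. Only writable memory is counted. A random procedure reads its coins from a given address, so it can be replayed.

The oracle can be removed by Newman's argument [New91]. Our graph algorithms have worst-case resource bounds and accept satisfiable inputs for every oracle. There are $2^{\mathrm{poly}(n,k)}$ inputs. After constant amplification, Chernoff's bound gives a list of $\mathrm{poly}(n,k)$ oracles of which at least two thirds are correct on each input. We hard-wire this list and store a random index, using $O(\log nk)$ bits. The results thus hold without an oracle when memory updates may be arbitrary functions, which is the model of [FMW26].

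### 2.2 Evaluating a Clique

Consider a replayable sampler that returns a *value* and a *tag*. Let $Z_1,Z_2,\dots$ be independent samples. Let $c_1,c_2,\dots$ be independent bits, each equal to $1$ with probability $1/R$. Call $j$ an *ending* if $c_j=1$ or if the value of $Z_j$ has appeared earlier. Let $Q$ be the $S$th ending.

**Lemma 3.** One can generate $Q$, together with all $(j,Z_j)$ whose value occurs more than once in $Z_1,\dots,Z_Q$, while storing $O(S)$ samples and counters. This takes $O(\max_i L_i)$ rounds of at most $2S$ parallel calls to the sampler, and $O(\sum_iL_i)$ calls in total. Each of $L_1,\dots,L_S$ is dominated by a geometric variable of mean $R$.

*Proof.* Use the oracle to assign independent samples $Y_1,\dots,Y_S$ to $S$ *trails*, and a further independent sample $Y_v$ to every value $v$. Declare each value a *stop* with probability $1/R$. Trail $i$ first draws $Y_i$. On seeing a value $v$, it ends if $v$ is a stop or if this trail has seen $v$ before. Otherwise it draws $Y_v$. Let $L_i$ be its length.

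Expose the trails in order, listing each sample when it is first drawn. Each listed sample is fresh. A trail stops contributing when it reaches a new stop or a value seen before, since everything after an old value has already been drawn. The list therefore has the law of $Z_1,\dots,Z_Q$.

Each trail now finds its *root*. This is its stop if it has one, and otherwise the smallest value on its cycle, found by Floyd's algorithm. In the second case we add an auxiliary trail that starts with $Y_{\rm root}$. Cut every trail at its first arrival at its root. The cut trails draw exactly the listed samples.

Replay the cut trails with delays, so that all finish in the same round. The distance from a value to its root does not depend on the trail, so samples of equal value are drawn in the same round. Comparing values and addresses in each round gives the set of repeated values, which has size at most $S$.

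Replay the original trails, recording for each repeated value the lexicographically first pair (trail, time) at which it is seen. A trail contributes its samples up to and including the first one that sees a repeated value later than its record. If there is no such sample, it contributes all of them. One more replay gives these counts and the at most $2S$ required samples, and hence their indices. ∎

## 3 Results

Both graph testers follow from the next theorem. A *round* consists of $O(S)$ parallel steps of the chain or draws from $\pi$.

**Theorem 4 (Structural theorem).** For all $n,k\ge2$, $\delta\in(0,1]$ and $1\le S\le\sqrt n$, there is an algorithm with the following properties.

1. It accepts every consistent labeled chain.
2. It rejects every labeled chain of ambiguity at least $\delta$ with probability at least $2/3$.
3. It uses $O(Sk\log k\cdot\log^3(n/\delta))$ bits of memory and $\frac{\sqrt n}{S}\cdot\log k\cdot\mathrm{poly}(\log n/\delta)$ rounds.

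To apply it, we need to know that a far game has ambiguous walks. The *lazy walk* on a game stays in place with probability $1/2$, with the identity permutation. Otherwise it follows a random outgoing arc.

**Lemma 5.** Let $T=\lceil10^4k^2\ln(nk)/\epsilon^2\rceil$. In an $\epsilon$-far game, let one step consist of $T$ moves of the lazy walk, and let $\pi$ be proportional to degree. Then the ambiguous pairs have mass at least $\epsilon/4$.

For $k=2$, a statement of this kind is the core of [FR26] and goes back to [GR99]. We give a short proof in Section 4.5. The step in Lemma 5 satisfies both numbered conditions of Definition 1, and it is consistent if the game is satisfiable.

### 3.1 Uniformity with a Replayable Sampler

We begin with an easy case, in which every collision is useful and Lemma 3 suffices.

**Corollary 6.** Given a replayable sampler on $[n]$, uniformity can be tested with error $1/3$, using $O(\sqrt n/\epsilon^2)$ expected calls and $O(\epsilon^{-4}\log(n/\epsilon))$ bits.

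*Proof.* The clique tester has error at most $1/4$ with $q=O(\sqrt n/\epsilon^2)$ samples [DGPP16]. If $q>n$, then $n=O(\epsilon^{-4})$ and we store the histogram. Otherwise apply Lemma 3 with $S=\lceil12q^2/n\rceil$ and $R=\lceil24q/S\rceil$. Reject if $Q<q$, and otherwise run the clique tester on $Z_1,\dots,Z_q$.

Under the uniform distribution, the first $q$ indices contain at most $q/R+q^2/(2n)\le S/12$ endings in expectation. Thus $\Pr[Q<q]\le1/12$. The expected number of calls is $O(SR)=O(q)$. ∎

### 3.2 Memory-Constrained Graph Testers

**Corollary 7.** Bipartiteness can be tested in the query model, with one-sided error, using $\sqrt n\cdot\mathrm{poly}(\log n/\epsilon)$ queries and $O(\log^3(n/\epsilon))$ bits. The same holds for satisfiability of unique games, with both bounds multiplied by $\mathrm{poly}(k)$.

*Proof.* Fill the unused neighbor slots with loop arcs that carry the identity. The game becomes regular, so $\pi$ is uniform, and a far input remains $\epsilon$-far. One step of the chain in Lemma 5 costs at most $T$ queries. Apply Theorem 4 with $S=1$ and $\delta=\epsilon/4$. ∎

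### 3.3 Multi-Pass Streaming

**Corollary 8.** For every $1\le S\le\sqrt n$, a streaming algorithm with one-sided error distinguishes bipartite graphs from graphs of Max-Cut value at most $1-\epsilon$, using
$$O(S\log^3(n/\epsilon))\ \text{bits}\qquad\text{and}\qquad\frac{\sqrt n}{S}\cdot\mathrm{poly}(\log n/\epsilon)\ \text{passes}.$$
The same holds for satisfiability of unique games, with both bounds multiplied by $\mathrm{poly}(k)$.

*Proof.* Count the number $m$ of edges in one pass. Split each vertex $v$ into $\lceil n\deg(v)/2m\rceil$ states of equal stationary mass. There are at most $2n$ states, each of mass at most $1/n$.

A step makes $T$ lazy moves and then picks a uniform copy of the vertex reached. Splitting preserves reversibility, consistency and ambiguity. The new quadratic form is the old one applied to averages over copies, so it remains positive semidefinite.

A lazy move takes two passes, one to count the degree and one to fetch the chosen edge. Drawing from $\pi$ takes $O(1)$ passes. All parallel steps share these passes, so a round costs $O(T)$ passes. Apply Theorem 4. ∎

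Fei, Minzer and Wang prove that, for fixed $\epsilon\in(0,1/2)$, every $p$-pass algorithm for this problem needs $\Omega_\epsilon(\sqrt n/p)$ bits [FMW26, Theorem 1.2(2)]. Its space complexity is therefore $\tilde\Theta(\sqrt n/p)$ for all $\mathrm{polylog}(n)\le p\le\sqrt n$.

## 4 Proof of the Structural Theorem

We define the map $\Phi$, show how to compute it in small memory, and show that it contracts. We then assemble the tester.

### 4.1 The Coalescing Map

Fix an integer $\ell\ge2$ and let $C=500$. For every state $v$ and integer $w\ge1$, the oracle defines an independent *arrow* $(v,w)$ with *tail* $v$ and *weight* $w$. The arrow is a random walk from $v$ with two ways to end:

- Before each step, it is killed with probability $1/\ell$. It is then called *terminal*.
- After each step, it *lands* with probability $1/w$.

Its *head* is its last state. We call the collection of all arrows the *table*.

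**Definition 9 (Exploration).** Initially the current arrow of every state $v$ is $(v,1)$. The exploration from $x$ follows current arrows and maintains a path of arrows. An arrow closes a cycle if it lands on the tail of an arrow of the path, possibly its own. If the cycle has total weight $t$, we erase it and give each tail $v$ on it the current arrow $(v,Ct)$.

The exploration ends with the first terminal arrow. Let $\Phi(x)$ be the head of that arrow. Let $W(x)$ and $g(x)$ be the weight and the permutation of the final path.

Weights at a state strictly increase, so no arrow is followed twice. The concatenation of all followed arrows is therefore an exact random walk $X_0,X_1,\dots$, killed at an independent time $\zeta$ with $\Pr[\zeta\ge\tau]=(1-1/\ell)^\tau$. Explorations from different states use the same table, and each starts from the initial arrows.

**Proposition 10.** For every $x$, we have $\mathbb E[W(x)]\le(C+1)\ell$.

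*Proof.* Let $\Sigma$ be the total weight of the arrows that have landed. A step inside an arrow of weight $w$ adds $w$ to $\Sigma$ with probability $1/w$. Hence, at the end, $\mathbb E\Sigma=\mathbb E\zeta=\ell-1$. The terminal arrow has weight at most $1+C\Sigma$. ∎

### 4.2 Computing the Map in Small Memory

The exploration remembers its path and every replaced arrow. Our simulation keeps only a few checkpoints, and rediscovers an erased cycle whenever it meets it again. The larger weight of the replacement arrow pays for this work.

**Lemma 11.** One can compute $\Phi(x)$ and $g(x)$ by evaluating arrows of total weight at most $2W(x)$, counting repetitions. As long as this total is at most $B$, the computation uses $O(\log^2B\cdot(\log(nB)+k\log k))$ bits.

*Proof.* We first show that the erased cycles do not depend on the starting state.

**Canonical arrows.** Let $a_0(v)=(v,1)$. For $t\ge1$, let $a_t(v)=(v,Ct)$ if $v$ lies on a cycle of non-terminal $a_{t-1}$-arrows of weight exactly $t$. Otherwise let $a_t(v)=a_{t-1}(v)$. By induction, every cycle of $a_t$ has weight greater than $t$.

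An arrow of the form $a_t(v)$ is *canonical*. Its *expiry* $e(a)$ is the time at which it is replaced, and its replacement is denoted $a^+$. If it is never replaced, then $e(a)=\infty$ and it is *permanent*. Terminal canonical arrows are permanent, and permanent arrows form no cycle. An arrow of finite expiry $t$ belongs to a unique *canonical cycle*, which has weight $t$ and whose arrows all expire at $t$.

Two facts follow from the definition.

- **(A)** A canonical arrow of weight at most $h$ and expiry greater than $h/C$ is an $a_{\lfloor h/C\rfloor}$-arrow.
- **(B)** The canonical arrows of a state have increasing expiries. If $e(a)=t<\infty$, then the head of $a$ has an arrow of expiry exactly $t$, namely the next arrow on the cycle of $a$.

The exploration erases only canonical cycles. Indeed, suppose this has held so far. If $a$ is current and has finite expiry, then the next arrow on its cycle has not been erased. By (B), expiries do not increase along current arrows. On a closed cycle they are therefore equal and finite, so the cycle is canonical.

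The final path ends with a permanent arrow, so all of its arrows are permanent. It is thus the unique path of permanent arrows from $x$.

**The procedure.** For an integer threshold $\theta\ge0$ or $\theta=\infty$, the procedure $\mathrm{Run}(x,\theta)$ maintains an implicit sequence of canonical arrows. It starts with $(x,1)$, and each arrow begins at the head of the previous one. An arrow is *settled* if it is permanent or has expiry greater than $\theta$. A *block* is a maximal run of unsettled arrows of equal expiry.

Lay the sequence on positions $0,\dots,\lambda-1$, giving each arrow as many positions as its weight. A *pointer* is an arrow together with an offset inside it, and pointers are compared by these two fields only. With a pointer we also store its position, the head and permutation of its arrow, and the permutation of the preceding arrows.

For every $j\ge0$, the procedure stores the pointers at the two largest nonnegative multiples of $2^j$ below $\lambda$. Each iteration examines the last arrow $b$.

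1. If $b$ is terminal, stop.
2. If a stored pointer lies in an earlier copy of $b$ that starts $t\le\theta$ positions before $b$, then *promote*: replace the last block by $a^+$, where $a$ is its first arrow.
3. Otherwise append the arrow of weight $1$ at the head of $b$.

We explain below how to locate $a$.

**Invariants.** The following hold by simultaneous induction.

*(i) Expiries do not increase along the sequence.* This follows from (B). Thus the settled arrows form a prefix, which follows $a_\theta$, or the permanent arrows if $\theta=\infty$. Each block winds around one canonical cycle.

*(ii) In a promotion, $b$ lies in a block of expiry $t$.* A closed walk of settled arrows has weight greater than $\theta$, or cannot exist if $\theta=\infty$. So both copies lie in one block, a whole number of laps apart. A pointer that is stored now has been stored since its arrow was created. If the copies were two or more laps apart, it would have caused a promotion after the first lap.

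*(iii) A block of expiry $t$ has length less than $4t$.* Suppose it starts at position $z^*$. Choose $t\le2^j<2t$, and let $z<z^*+2t$ be the first multiple of $2^j$ with $z\ge z^*$. If the block reaches $z$, the next copy of the arrow covering $z$ ends by $z+2t$. When that copy is created, the pointer at $z$ is still stored, so the block is promoted.

*(iv) Every iteration increases $\lambda$.* A promotion increases it by more than $(C-4)t$. Consequently, each pointer needed after an iteration is either already stored or lies in the new arrow.

Suppose the first block starts at $z^*$ and has expiry $t$. Until it is promoted, the procedure cannot stop, and (i) and (iii) keep $\lambda$ bounded. By (iv) it is eventually promoted, at which point it is the last block. Using (iii) and (iv) again, at all times before that promotion we have
$$\lambda<z^*+4t.\tag{1}$$
Since every block is eventually promoted, $\mathrm{Run}(x,\infty)$ ends with the permanent path, and then $\lambda=W(x)$.

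**Advancing a pointer.** For finite $\theta$, let $f_\theta$ move a pointer forward by one position. At the end of a non-terminal arrow it enters the $a_\theta$-arrow of the head. In a terminal arrow the offset simply keeps growing. For $d\le h$, define
$$\mathrm{Jump}(\alpha,d,h)=f_\theta^{\,d}(\alpha),\qquad\theta=\lfloor h/C\rfloor.$$
If the answer lies outside the arrow of $\alpha$, call Run from its head with threshold $\theta$, keeping one extra pointer at the required position $d'<d$. By (1), that position is settled once $\lambda>d'+4\theta$, and we stop there. The final length is at most $h+4\theta+\max(1,C\theta)\le3h$.

**Locating the block.** Consider a promotion of a block with expiry $t$ and unknown start $z^*$. Choose $4t\le2^j<8t$, put $h_0=2^{j+1}<16t$, and let $z$ be the smallest position stored for this $j$. By (iii), $z\le z^*\le z+h_0$.

Imagine the block continued periodically forever, and let $\omega_d$ be the pointer at position $z+d$. Every arrow after that of $\omega_0$ has weight at most $h_0$ and expiry at least $t$. By (A), $(\omega_d)$ is an orbit of $f_{\lfloor h_0/C\rfloor}$. Its periodic points are exactly those on the canonical cycle. Hence $D=z^*-z$ is the least $d$ with $\omega_d=\omega_{d+t}$.

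Compute $\omega_t=\mathrm{Jump}(\omega_0,t,h_0)$. If it equals $\omega_0$, then $D=0$. Otherwise maintain $\omega_d$ and $\omega_{d+t}$ with $d<D\le d+h$, starting from $d=0$ and $h=h_0$. While $h>1$, apply $\mathrm{Jump}(\cdot,h/2,h)$ to both pointers.

Both $\omega_D$ and $\omega_{D+t}$ begin an arrow. So any arrow that either pointer enters along $(\omega_d)$ in its next $D-d-1$ moves has weight at most $h$. By (A), the two computed orbits are correct for these moves. On the next move they enter the same arrow, and they coincide afterwards.

The two results are therefore equal exactly when $D\le d+h/2$. If they are equal, keep the old pointers. Otherwise the results are correct, and we increase $d$ by $h/2$. In both cases halve $h$. When $h=1$, the block starts at the head of the arrow of $\omega_d$. We then know its position, its first tail $v$, and the permutation before it, and $a^+=(v,Ct)$.

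**Cost.** We claim that a run of current length $\lambda$ has evaluated total weight at most $2\lambda$. Recursive calls have threshold at most $16t/C<t/2$, so we may use induction on the threshold.

A call to Jump with parameter $h$ costs at most $6h$. The parameters in one promotion sum to at most $5h_0$. A promotion thus costs at most $Ct+30h_0\le980t$, and it increases $\lambda$ by more than $496t$. Appending an arrow costs $1$ and adds $1$. This proves the claim.

The recursion has depth $O(\log B)$, and each level stores $O(\log B)$ pointers. ∎

### 4.3 Contraction

Two explorations can join when both land on the same state. The danger is that a long arrow, created inside a trap, carries the walk over the states where this could happen. The next lemma bounds this loss independently of the number of scales at which traps occur.

Call $\tau\ge1$ a *cut time* of a trajectory $X_0,\dots,X_\ell$ if $X_i\ne X_j$ whenever $i<\tau\le j\le\ell$.

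**Lemma 12.** There is an absolute constant $c_0$ with the following property. Condition on an exploration surviving $\ell$ steps along a fixed trajectory, and let $\tau_1<\dots<\tau_m$ be any of its cut times. The expected number of these times at which an arrow lands is at least $m\,(m/4\ell)^{c_0}$.

*Proof.* The conditioning does not affect the landing coins. Put $\tau_0=0$, $I_i=[\tau_{i-1},\tau_i)$ and $L_i=\tau_i-\tau_{i-1}$.

An erased cycle is traversed between two visits to one state, so it crosses no cut time. A later visit to one of its tails lies in the same interval. Hence an arrow starting in $I_i$ has weight $w\le1+C\Sigma$, where $\Sigma$ is the total weight of arrows that have both started and landed in $I_i$ so far.

Condition on the history up to the first landing at or after $\tau_{i-1}$, counting time $0$ as a landing. Suppose this landing is in $I_i$. Each further step in $I_i$ increases $\Sigma$ by $1$ in expectation. It increases $\Sigma^2$ by $2\Sigma+w\le(C+2)\Sigma+1$ in expectation. The weight $w_*$ of the last arrow starting in $I_i$ therefore satisfies $\mathbb E[w_*^2]=O(L_i^2)$.

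Given the history up to time $\tau_i-1$, this arrow lands in the next $d$ steps with probability
$$1-(1-1/w_*)^d\ \ge\ 1-e^{-d/w_*}\ \ge\ (1+2w_*^2/d^2)^{-1}.$$
By Jensen's inequality, the average is at least $(1+C_1L_i^2/d^2)^{-1}$ for an absolute constant $C_1$.

An arrow lands at $\tau_j$ if all arrows starting in $I_1,\dots,I_j$ land by time $\tau_j$. Successive conditioning shows that this has probability at least $P(\tau_j)$, where
$$P(\tau)=\prod_{i:\,\tau_i\le\tau}\Big(1+\frac{C_1L_i^2}{(\tau-\tau_i+1)^2}\Big)^{-1}.$$

It remains to show that $P$ is not small too often. We use an absorption argument in the style of Khasminskii's lemma. By dominated convergence, we can choose $c_0$ such that
$$\int_0^\infty\big((1+C_1/x^2)^{1/c_0}-1\big)\,dx\le\tfrac12.$$
Write $\Psi=P^{-1/c_0}=\prod_i(1+u_i)$, with one factor for each $i$. The function $u_i$ vanishes before $\tau_i$, decreases from $\tau_i$ on, and satisfies $\sum_\tau u_i(\tau)\le L_i/2$. Expand
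$$\Psi(\tau)=1+\sum_iu_i(\tau)\prod_{i'<i}(1+u_{i'}(\tau)).$$
For $\tau\ge\tau_i$, the inner product is at most $\min_{I_i}\Psi$. Summing over $0\le\tau\le\ell$ gives
$$\sum_\tau\Psi(\tau)\le\ell+1+\sum_i\frac{L_i}2\min_{I_i}\Psi\le\ell+1+\frac12\sum_\tau\Psi(\tau).$$
Thus $\sum_\tau\Psi(\tau)\le4\ell$. By convexity, $\sum_jP(\tau_j)\ge m\,(4\ell/m)^{-c_0}$. ∎

Now let $\Gamma=(2\log_2n/\delta)^c$ for a sufficiently large absolute constant $c$, and let $M=\Gamma\ell^2$. Suppose that a symmetric set of pairs is *marked*. Marks are used only in the analysis. Let $r(x)$ be the probability that a step from $x$ is marked, and let $\rho=\mathbb E_\pi r$. Assume that
$$\rho\ge\frac\delta4,\qquad r(x)\in\{0\}\cup\Big[\frac\delta8,1\Big],\qquad K(x,y)\le\frac{n\,\pi(y)}M\ \text{ for marked }(x,y).\tag{2}$$

Let $\nu_0=\pi r/\rho$. Let $\nu$ be the law of the endpoint of a walk that starts from $\nu_0$ and is killed with probability $1/\ell$ before each step. Both laws are at most $\pi/\rho$ pointwise.

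**Lemma 13.** Under (2), there is a set $\mathcal H\subseteq V$, determined by the table, such that
$$|\mathcal H|\le\Gamma n/\ell^2\qquad\text{and}\qquad\Pr_{x\sim\nu,\ \text{table}}[\Phi(x)\in\mathcal H]\ge1/\Gamma.$$

*Proof.* Put $\eta=8/(\delta M)$ and $\gamma=(\rho/8)^{c_0+1}$. For large $c$ we have $\ell^2\eta\le\rho\gamma^2/4$.

Condition on the past of a walk and on its next step being marked. By (2), the endpoint of that step has law at most $\eta n\pi$. Further steps preserve this bound. Thus each position after a marked step equals any given state with probability at most $\eta$. We call this *spreading*.

**Many landings.** Start a walk from $\nu$, and let $m$ count its marked steps up to time $\ell$. Let $K_\ell=\ell^{-1}\sum_{j\ge0}(1-1/\ell)^jK^j$. Step $\tau$ is marked with probability
$$\langle r,K_\ell K^{\tau-1}r\rangle_\pi/\rho\ \ge\ \rho,$$
because the operator is positive semidefinite and fixes constants.

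Call the trajectory *clean* if every marked step ends at a cut time. For $i<j$, apply spreading at the first marked step after time $i$. The probability that $X_i=X_j$ with a marked step in between is at most $\eta$. So the trajectory is unclean with probability at most $\ell^2\eta$, and $\mathbb E[m\mathbf 1_{\rm clean}]\ge\rho\ell/2$.

A *branch to $v$* is an initial segment of an exploration, of at most $\ell$ steps, whose last step is marked and lands at a previously unvisited state $v$. For a branch $\mathcal B$, let $\Pr(\mathcal B)$ be its probability, including the choice of its start from $\nu$. Let $U(\mathcal B)$ be the set of states it visits before $v$.

An exploration survives $\ell$ steps with probability at least $1/4$. Lemma 12 and convexity now give
$$\gamma\ell\le\sum_{\mathcal B}\Pr(\mathcal B)\le\ell.$$

**Disjoint branches.** By Cauchy–Schwarz, the sum of $\Pr(\mathcal B)\Pr(\mathcal B')$ over ordered pairs with a common endpoint is at least $\gamma^2\ell^2/(2n)$.

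Fix a branch $\mathcal B$ to $v$ and a duration for $\mathcal B'$. Bound $\nu$ by $\pi/\rho$ and reverse the walk of $\mathcal B'$. The reversed walk begins at $v$ with a marked step. By spreading, the branches of this duration for which $U(\mathcal B')$ meets $U(\mathcal B)$ have total probability at most $\rho^{-1}\pi(v)\ell^2\eta$.

Intersecting pairs therefore contribute at most $\ell^4\eta/(\rho n)$. Pairs with $U(\mathcal B)\cap U(\mathcal B')=\emptyset$ contribute at least $\gamma^2\ell^2/(4n)$.

**First moment.** Draw $x,y\sim\nu$ independently. Fix a disjoint pair of branches to $v$, and put $U=U(\mathcal B)\cup U(\mathcal B')$. Consider three events:

- The exploration from $x$ begins with $\mathcal B$.
- The exploration from $y$ begins with $\mathcal B'$.
- The exploration from $v$ never visits $U$.

They depend on arrows with disjoint sets of tails, so they are independent. By symmetry of the marks, $r(v)\ge\delta/8$. Requiring a marked first step and applying spreading, the third event has probability at least $\frac12\cdot\frac\delta8(1-2\ell^2\eta)\ge\delta/32$.

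When all three events hold, both explorations continue exactly as the one from $v$, so $\Phi(x)=\Phi(y)$. Different pairs of branches give disjoint events, since $v$ is the first state of the walk from $x$ that the walk from $y$ also visits. Hence
$$\Pr[\Phi(x)=\Phi(y)]\ge2\beta_0,\qquad\beta_0=\frac{\delta\gamma^2\ell^2}{256\,n}.\tag{3}$$

**Second moment.** Let $L=\lceil\ell\ln(2n^3)\rceil$. Except with probability $n^{-2}$, every exploration visits at most $L$ states.

Draw $x,y,z\sim\nu$ independently and expose their explorations in order. Each is a fresh killed walk until it enters the set $A$ visited by the earlier ones. It enters $A$ with probability at most $\ell|A|/(\rho n)$, and it must do so to share their endpoint. Therefore
$$\Pr[\Phi(x)=\Phi(y)=\Phi(z)]\le2\Big(\frac{\ell L}{\rho n}\Big)^2+\frac1{n^2}=O\Big(\frac{\ell^4\log^2n}{\delta^2n^2}\Big).\tag{4}$$

Inequalities (3) and (4) bound the first two moments of $\beta(x)=\nu(\Phi^{-1}(\Phi(x)))$. For large $c$, the Paley–Zygmund inequality gives $\Pr[\beta(x)\ge\beta_0]\ge1/\Gamma$. Take $\mathcal H=\{v:\nu(\Phi^{-1}(v))\ge\beta_0\}$. Its size is at most $1/\beta_0\le\Gamma n/\ell^2$. ∎

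### 4.4 Proof of Theorem 4

For a sufficiently large constant $c_1$, set
$$\ell=\big\lceil c_1\Gamma^3(\sqrt n/S)^{1/2}\big\rceil,\qquad M=\Gamma\ell^2,\qquad B=\lceil2100\,\Gamma\ell\rceil.$$
The algorithm runs the two tests below. It rejects if either one refutes all labels at some source, so completeness is immediate.

Suppose the ambiguity is at least $\delta$. Call an ambiguous pair *heavy* if $K(x,y)>n\pi(y)/M$, and *light* otherwise. Both classes are symmetric, and one of them has mass at least $\delta/2$.

**The matching test.** Draw $O(1/\delta)$ sources from $\pi$. From each, compare $O(M\delta^{-2}\log k)$ independent pairs of single steps, $S$ pairs at a time.

Suppose the heavy pairs have mass at least $\delta/2$. Those with $\pi(y)<\delta/(8n)$ have mass at most $\delta/4$. The others satisfy $K(x,y)\ge\delta/(8M)$. With probability at least $\delta/8$ over the source, a step follows one of these other pairs with probability at least $\delta/8$.

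For such a source, two steps follow the same ambiguous pair with probability at least $\delta^2/(64M)$. Given this, they refute any fixed label with probability at least $1/4$. With suitable constants, the test rejects with probability at least $2/3$.

**The clique test.** Draw $s\sim\pi$ and a table, and define a sampler as follows.

1. Run a *private walk* from $s$, independent of the table and killed with probability $1/\ell$ before each step. Truncate it after $B$ steps. Let $x$ be its endpoint and $g$ its permutation.
2. Use Lemma 11 to return the value $\Phi(x)$ and the tag $g(x)\circ g$. If this would evaluate total weight above $B$, or take more than $B\lceil\ln(2nB^2)\rceil$ steps, return $(x,g)$ instead.

The tag is always the permutation of a walk from $s$ to the value. Apply Lemma 3 with $R=\ell$, abandoning the search after $O(\ell\log(2S))$ rounds of sampler calls. Record every label refuted by two returned samples. Perform $O(\log k)$ independent searches with the same source and table. Repeat the whole procedure $O(\Gamma/\delta)$ times.

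Suppose the light pairs have mass at least $\delta/2$, and mark them. While some state $x$ has $0<r(x)<\delta/8$, unmark all pairs containing it. This loses mass at most $2\pi(x)\delta/8$, and happens at most once for each state. The remaining marks satisfy (2).

*A good source and table.* Call a sample *useful* if its private walk contains a marked step. Given $s$ and the table, let $\alpha$ be the probability that the value lies in $\mathcal H$. Let $\mu$ be the probability that the sample is not useful. First consider $s\sim\nu_0$.

The private walk is truncated with probability at most $\ell/B$. By Proposition 10, the weight limit is exceeded with probability at most $1002\,\ell/B$. Except with probability $1/B$, every arrow of weight $w\le B$ has at most $w\lceil\ln(2nB^2)\rceil$ steps. These three errors sum to at most $1/(2\Gamma)$, so Lemma 13 gives $\mathbb E\alpha\ge1/(2\Gamma)$.

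By symmetry, $\nu_0$ is the law of the endpoint of a stationary step conditioned on being marked. By Kac's return-time formula, the expected time until the next marked step is at most $1/\rho$. Hence
$$\mathbb E\mu\le\frac1\rho\Big(\frac1\ell+\frac1B\Big)\le\frac\Gamma\ell.$$

Call the source and table *good* if $\alpha\ge1/(4\Gamma)$ and $\mu\le8\Gamma^2/\ell$. The first condition holds with probability at least $1/(4\Gamma)$, and the second fails with probability at most $1/(8\Gamma)$. Since $\pi\ge\rho\nu_0$, our actual choice $s\sim\pi$ is good with probability at least $\delta/(32\Gamma)$.

*One search.* Fix a good source and table. Since $\ell\ge64\Gamma^3$, a sample is useful and has its value in $\mathcal H$ with probability at least $1/(8\Gamma)$. By the birthday bound, for some
$$q=O\big(\Gamma\sqrt{|\mathcal H|}\big)=O(\Gamma^{3/2}\sqrt n/\ell),$$
two useful samples among $Z_1,\dots,Z_q$ have the same value with probability at least $3/4$.

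The expected number of indices $j\le q$ such that $c_j=1$ or $Z_j$ is not useful is at most $9\Gamma^2q/\ell\le S/4$. So with probability at least $1/2$, the collision occurs and there are fewer than $S$ such indices.

In that case, let $Z_j$ be the first useful sample that repeats an earlier value, and let $Z_i$ be the first sample of that value. Every ending before $j$ is one of the indices just counted. Thus $j\le Q$, and the search returns both samples.

The values, $Q$, $i$ and $j$ do not depend on any permutation. Condition on all trajectories, and on all permutations except that of the first marked step in the private walk of $Z_j$. This step follows an ambiguous pair. The tags of $Z_i$ and $Z_j$ therefore disagree on any fixed label with probability at least $1/4$.

With a suitable constant in the time limit, the search is abandoned with probability at most $1/16$. Each label is thus refuted with probability at least $1/8-1/16$. The $O(\log k)$ searches refute all labels with probability at least $1/2$, and the outer repetitions give rejection probability at least $2/3$.

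**Resources.** Both tests take $\ell^2\cdot\log k\cdot\mathrm{poly}(\Gamma)$ rounds, which is the stated bound. There are $O(S)$ active sampler calls, and $\log B=O(\log(n/\delta))$. Lemma 11 gives the bound on memory. ∎

### 4.5 Proof of Lemma 5

We combine two standard tools: entropy increments of random walks, as in [BDKY15], and correlated sampling [KT02].

Let $p^t_{u,\xi}$ be the law of the position and transported label after $t$ lazy moves from vertex $u$ with label $\xi$. Let $H_t$ be its entropy, averaged over $u\sim\pi$ and uniform $\xi$. This initial law is stationary. So if $(v,\xi_1)$ is the result of the first move, then
$$H_{t+1}-H_t=\mathbb E\ \mathrm{KL}\big(p^t_{v,\xi_1}\,\big\|\,p^{t+1}_{u,\xi}\big).$$
For some $t<T$, this is at most $\kappa=\ln(nk)/T$.

The first move stays in place or follows an arc, each with probability $1/2$. For a uniform arc $e=(u,v)$, Pinsker's inequality and the triangle inequality give
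$$\mathbb E\,\|p^t_{u,\xi}-p^t_{v,\sigma_e(\xi)}\|_1\le2\sqrt{2\kappa}.$$
Further moves do not increase this distance. Write $p=p^T$ and $D_e=\sum_\xi\|p_{u,\xi}-p_{v,\sigma_e(\xi)}\|_1$. Then $\mathbb E D_e\le3k\sqrt\kappa\le0.03\,\epsilon$.

Define subsets of $[n]\times[k]\times[0,1]$ by
$$A_{u,\xi}=\big\{(y,\xi',z):\ 0<z<p_{u,\xi}(y,\xi')-\tfrac12K(u,y)\big\}.$$
Since $\sum_\xi p_{u,\xi}(y,\xi')=K(u,y)$, at most one $\xi$ contributes for each $(y,\xi')$. The sets $A_{u,\xi}$ are therefore disjoint. The same identity gives
$$\sum_\xi|A_{u,\xi}\,\triangle\,A_{v,\sigma_e(\xi)}|\le2D_e.\tag{5}$$
Indeed, for each $(y,\xi')$ at most two values of $\xi$ contribute, and $|K(u,y)-K(v,y)|\le\sum_\xi|p_{u,\xi}(y,\xi')-p_{v,\sigma_e(\xi)}(y,\xi')|$.

Let $A_u=\bigcup_\xi A_{u,\xi}$, and let $f(u)$ be the probability that a step from $u$ is ambiguous. Every unambiguous pair $(u,y)$ contributes at least $K(u,y)/4$ to $|A_u|$. So $|A_u|\ge1/8$ whenever $f(u)\le1/2$.

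Draw one infinite sequence of uniform points. Give $u$ the label $\xi$ for which the first point in $A_u$ lies in $A_{u,\xi}$, or an arbitrary label if $A_u$ is empty. An arc $e=(u,v)$ with $A_u$ nonempty can be violated only if the first point in $A_u\cup A_v$ lies in one of the differences in (5). When $f(u)\le1/2$, this has probability at most $16D_e$. Every labeling violates an $\epsilon$ fraction of the arcs, so
$$\epsilon\le\Pr_\pi[f>1/2]+16\,\mathbb ED_e\le2\,\mathbb E_\pi f+0.48\,\epsilon.$$
The ambiguity $\mathbb E_\pi f$ is therefore at least $\epsilon/4$. ∎

## 5 Limitations of the Method

**Parameters.** The dependence on $n$ and $S$ is optimal up to polylogarithmic factors. The polynomial in $1/\epsilon$ has large degree, which comes from Lemma 12, and we have not optimized it. The trade-off cannot extend to $p=o(\log n)$, where $n^{1-o(1)}$ bits are necessary [FMW26].

**Replay.** The method needs to regenerate samples from seeds. It does not apply to a passive stream of samples, so it is consistent with the limitations proved in [Mei21, DGKR19, LL25]. It also relies on perfect completeness, since one inconsistent pair of walks is enough to discard a label.

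**Uniform algorithms.** Our removal of the random oracle is non-uniform. For element distinctness, explicit hash functions with polylogarithmic seeds can replace the oracle [CJWW22, LZ23]. We do not know whether they can do so for the exploration in Definition 9.
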